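# Central Paths with Total Curvature $\Omega(6^{m/4})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct linear programs with $4r+4$ inequalities in dimension $2r+2$ whose central path has total curvature greater than $(6^r-1)\pi-\delta$, for any $\delta>0$. Redundant inequalities are allowed and counted. In terms of the number of inequalities, this raises the base of the exponential lower bound from $2^{1/3}$ to $6^{1/4}$. The base of the upper bound is $2$. For convex quadratic programs with $n$ inequalities, and for self-dual linear programs with $n$ variables, we show that the worst case over all Euclidean structures is $2^n$ up to a factor $O(n)$.

## 1. Introduction

The total curvature of the central path was proposed as a continuous counterpart of the diameter of a polytope. Deza, Terlaky and Zinchenko conjectured that it is at most linear in the number $m$ of inequalities [DTZ08]. Allamigeon, Benchimol, Gaubert and Joswig refuted this with a family that has $3r+4$ inequalities in dimension $2r+2$ and curvature $\Omega(2^r)$ [ABGJ14]. Their bound grows like $1.259^m$, whereas Bézout's theorem leaves room for $2^m$. We study how much of this room can be used.

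Our main result, Theorem 10, is a family in the same dimension $2r+2$, with $4r+4$ inequalities and curvature $\Omega(6^r)$. The worst case is therefore $\Omega(1.565^m)$. For $2d$ inequalities in even dimension $d$, it is $\Omega(2.449^d)$. All of this turning can be placed in any prescribed interval of the barrier parameter, so a single short step of an interior point method may cross it.

The method is local. We make a signal oscillate along the central path. We then attach a few inequalities, coupled so weakly that they respond to the signal without destroying it. Their response is nonlinear and oscillates more often than the signal. The growth rate depends on how many oscillations each inequality buys. We obtain a factor six from four inequalities, by perturbing a configuration in which a would-be signal vanishes identically along a hyperbola.

We do not close the gap between $6^{1/4}$ and $2$ for general linear programs. We do determine the growth rate for two neighboring classes: convex quadratic programs with $n$ inequalities, and self-dual linear programs with $n$ variables. For both, Theorem 6 places the worst case, over all Euclidean structures, between $(2^{n-1}-1)\pi$ and $(n-1)2^{n-1}\pi$. The self-dual example is a modification of the recursion in [ABGJ14].

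A simpler coupling gives exponential curvature with only two variables per inequality. It also shows that the linear bound on the average curvature in [DMS05] fails for every moment of order greater than one.

### Related Work.

Dedieu, Malajovich and Shub [DMS05] proved that the curvature, averaged over the bounded cells of a simple arrangement in dimension $d$, is $O(d)$. De Loera, Sturmfels and Vinzant refined this using matroid invariants [DSV12]. Lemma 3 below is a variant of their degree argument. Repeating inequalities in order to bend the central path goes back to the redundant Klee–Minty cubes; see [DTZ09].

The tropical construction of [ABGJ14] led to exponential lower bounds on iteration counts [ABGJ18]. Allamigeon, Gaubert and Vandame later found a combinatorial $d$-cube whose tropical central path has $2^d-1$ segments [AGV22]. This corresponds to the base $2^{1/2}$, which is also smaller than $6^{1/4}$. Iteration counts are governed by straight line complexity [ADL+22], and this quantity is polynomial for programs with two variables per inequality [DKN+24].

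Composing folds is the principle behind deformed products [AZ99] and exponential regularization paths [MY12]. Creating real intersection points by a first-order perturbation of a degenerate curve is the classical small perturbation method of real algebraic geometry.

## 2. Preliminaries

### 2.1. Central paths and probes

A *system* consists of affine forms $\ell_1,\dots,\ell_p$ on $\mathbb R^d$, positive integer weights $w_1,\dots,w_p$, and a linear objective $c$. We require that the polyhedron $\{x:\ell_i(x)\ge0\text{ for all }i\}$ be bounded and contain a point at which all the forms are positive. Weight $w_i$ means that the inequality $\ell_i\ge0$ is listed $w_i$ times.

For $\mu>0$, the point $x(\mu)$ of the *central path* is the minimizer of
$$c(x)/\mu-\sum_i w_i\log\ell_i(x).$$
We use the same definition for convex quadratic objectives, and for unbounded feasible sets, when the minimizer exists and is unique.

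Both requirements on a system survive small changes of the coefficients, and the Hessian of the function above is positive definite. The implicit function theorem therefore gives the following.

**(C)** *The central path depends continuously on the coefficients, uniformly for $\mu$ in a compact interval.*

Property (C) also holds for strictly convex quadratic objectives on the nonnegative orthant.

A *probe* of a system is a function
$$F(\mu)=\sum_i\frac{\eta_i}{\ell_i(x(\mu))},\qquad \eta_i\in\mathbb R .$$

### 2.2. Alternation and total curvature

A real function *alternates* at $\mu_0<\dots<\mu_N$ if its values at these points are nonzero and of alternating signs. We then say that it alternates $N$ times.

**Lemma 1.** *Let $f$ be continuous, and suppose that $f-\theta$ alternates at $\mu_0<\dots<\mu_N$, where $N\geq1$. Let $\sigma_0<\dots<\sigma_k$ satisfy $|\sigma_j-\theta|<\min_i|f(\mu_i)-\theta|$. If $g$ alternates at $\sigma_0,\dots,\sigma_k$, then $g\circ f$ alternates $kN$ times in $[\mu_0,\mu_N]$.*

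*Proof.* In each interval $(\mu_{i-1},\mu_i)$, the intermediate value theorem gives $k+1$ successive points at which $f$ takes the values $\sigma_0,\dots,\sigma_k$, in this order or in the reverse order. The order switches from one interval to the next. Discard the first point of every interval except the first. Then $g\circ f$ alternates at the remaining $kN+1$ points. ∎

The *total curvature* $\kappa$ of a curve is the supremum, over inscribed polygonal curves, of the sum of the angles between consecutive edges. Part (ii) of the next lemma is the integral-geometric argument of Fáry and Milnor [Mil50].

**Lemma 2.**

(i) *Let $z_T$ be curves such that $z_T(\mu)/T\to z^\circ+f(\mu)e$ pointwise as $T\to\infty$, with $e\ne0$. If $f-\theta$ alternates $N$ times for some constant $\theta$, then $\liminf_T\kappa(z_T)\ge(N-1)\pi$.*

(ii) *Let $z$ be a continuously differentiable curve. Suppose that, for every linear form $a$, the function $(a\circ z)'$ either vanishes identically or has at most $B$ zeros. Then $\kappa(z)\le B\pi$.*

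*Proof.* (i) Inscribe a polygonal curve at the $N+1$ points of alternation. The directions of its edges tend alternately to those of $e$ and $-e$. Each of its $N-1$ angles thus tends to $\pi$.

(ii) The angle between two nonzero vectors is $\pi$ times the probability that a uniformly random unit linear form has opposite signs on them. The sum of the angles of an inscribed polygonal curve is therefore $\pi$ times the expected number of sign changes of $a$ along its edges. By the mean value and intermediate value theorems, these sign changes give distinct zeros of $(a\circ z)'$. ∎

In particular, suppose that an affine form alternates $N\ge1$ times along a curve. Take it as a coordinate and multiply that coordinate by a large number. The total curvature then exceeds $(N-1)\pi-\delta$, for any prescribed $\delta>0$.

## 3. Folding the central path

### 3.1. The degree bound

We consider two classes of programs, each with a size parameter $n$. We always assume that the central path exists.

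A *convex quadratic program with $n$ inequalities* minimizes $\frac12x^\top Qx+c^\top x$ subject to $Ax\le b$. Here $A$ has $n$ rows, $Q$ is positive semidefinite, and $Q+A^\top A$ is positive definite. Linear programs over polytopes are included.

A *self-dual linear program with $n$ variables* has the form
$$\text{minimize } q^\top x\quad\text{subject to}\quad x\ge0,\quad s:=Mx+q\ge0,$$
where $M$ is a skew-symmetric $n\times n$ matrix. Its central path exists whenever the program is strictly feasible, and it is characterized by $x,s>0$ and $x_is_i=\mu$ for all $i$; see [RTV05].

**Lemma 3.** *In both classes, the central path has total curvature at most $(n-1)2^{n-1}\pi$ in every Euclidean structure.*

*Proof.* We first describe the path by $n$ equations $g_i=\mu$ of degree at most two, on an affine space $E$ of dimension $n$, with invertible Jacobian $J$ along the path.

In the self-dual case, take $E=\mathbb R^n$ and $g_i=x_is_i$. Then $J=\operatorname{diag}(x)(\operatorname{diag}(s/x)+M)$, and the second factor has positive definite symmetric part.

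In the quadratic case, take
$$E=\{(x,y):Qx+c+A^\top y=0\},\qquad g_i=y_is_i,\qquad s=b-Ax .$$
The matrix $(Q\ \ A^\top)$ has full row rank, so $\dim E=n$. A vector $(\dot x,\dot y)$ in the kernel of $J$ satisfies
$$\dot x^\top Q\dot x=\dot s^\top\dot y=-\sum_i (y_i/s_i)\,\dot s_i^2 .$$
Hence $\dot s=0$, $\dot y=0$ and $Q\dot x=0$, which forces $\dot x=0$.

In both cases the path $z(\mu)$ in $E$ is analytic, and $z'=J^{-1}\mathbf 1$. Let $a$ be a linear form that is not constant on it. The zeros of $(a\circ z)'$ give distinct solutions of
$$g_1=g_2=\dots=g_n,\qquad a^\top\operatorname{adj}(J)\,\mathbf 1=0 .$$
These solutions are isolated over $\mathbb C$, because $\mu$ locally parameterizes the complex curve $g_1=\dots=g_n$. There are $n-1$ equations of degree at most two and one of degree at most $n-1$. By Bézout's inequality, there are at most $(n-1)2^{n-1}$ isolated solutions. Apply Lemma 2(ii). ∎

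### 3.2. Two families with the largest growth rate

**Proposition 4.** *For every $n\ge1$, there is a self-dual linear program with $n$ variables along whose central path $x_n-s_n$ alternates $2^{n-1}$ times.*

*Proof.* For positive parameters $\theta_1,\dots,\theta_{n-1}$, define affine forms in $x$ by
$$U_n=x_n,\qquad U_j=x_j+\theta_jU_{j+1},\qquad V_1=1,\qquad V_{j+1}=\theta_j(V_j+x_j).$$
Set $s_j=V_j-\theta_jU_{j+1}$ for $j<n$, and $s_n=V_n$. Expanding gives
$$U_jV_j=x_js_j+U_{j+1}V_{j+1}\qquad(j<n).\tag{1}$$
Therefore $x^\top s=U_1$ is linear in $x$, so $s=Mx+q$ with $M$ skew-symmetric. Since $q_j=\theta_1\cdots\theta_{j-1}>0$, every small positive $x$ is strictly feasible.

On the central path, (1) gives $U_jV_j=W_j\mu$, where $W_j=n-j+1$. Write
$$U_j=\sqrt{W_j\mu}\,e^{\lambda_j},\qquad V_j=\sqrt{W_j\mu}\,e^{-\lambda_j}.$$
Then $\lambda_1=\frac12\log(n\mu)$, which alternates once.

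The number $z=\theta_jU_{j+1}$ satisfies $(U_j-z)(V_j-z)=\mu$, with both factors positive. It is thus the smaller root of $z^2-(U_j+V_j)z+W_{j+1}\mu$. It follows that
$$\lambda_{j+1}=-\log\theta_j-\varphi_j(\lambda_j),\qquad \varphi_j(\lambda)=\operatorname{arcosh}\Bigl(\sqrt{W_j/W_{j+1}}\,\cosh\lambda\Bigr).$$
In particular, $\lambda_j$ does not depend on $\theta_j,\dots,\theta_{n-1}$, so we may choose the parameters in order.

The function $\varphi_j$ is even and strictly increasing on $[0,\infty)$. For a small $\sigma>0$, choose $-\log\theta_j$ strictly between $\varphi_j(0)$ and $\varphi_j(\sigma)$. Lemma 1, with the points $-\sigma,0,\sigma$, shows that $\lambda_{j+1}$ alternates twice as often as $\lambda_j$. Finally, $x_n-s_n=U_n-V_n$ has the sign of $\lambda_n$. ∎

The inequalities $x_j,s_j\ge0$ say that $\theta_jU_{j+1}\le\min(U_j,V_j)$, and we have $V_{j+1}=\theta_j(U_j+V_j-\theta_jU_{j+1})$. This is the recursion of [ABGJ14], with its third inequality replaced by an equation that makes the program self-dual.

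**Proposition 5.** *For every $n\ge1$, there is a strictly convex quadratic program over $\mathbb R^n_{\ge0}$ along whose central path some affine form alternates $2^{n-1}$ times.*

*Proof.* We also maintain an affine form $b$ and a number $\theta$ such that $b(x(\mu))/\sqrt\mu-\theta$ alternates $2^n$ times. For $n=0$, take $b=\theta=1$.

Add a variable $u\ge0$, and add $\frac12u^2+\varepsilon u\,b(x)$ to the objective. For small $\varepsilon>0$, the objective is strictly convex and the alternation persists by (C). Put $s=u+\varepsilon b(x)$ and $\xi=u/\sqrt\mu$. Stationarity in $u$ gives $us=\mu$, that is,
$$1/\xi-\xi=\varepsilon\, b(x)/\sqrt\mu .$$
Define $\zeta>0$ by $1/\zeta-\zeta=\varepsilon\theta$. Then $\xi-\zeta$ alternates $2^n$ times. So does the affine form
$$u/\zeta-\zeta s=\sqrt\mu\,(\xi/\zeta-\zeta/\xi),$$
as required for $n+1$ variables.

For the next step, put $b'=u/\zeta+\zeta s$. The function $b'/\sqrt\mu=\xi/\zeta+\zeta/\xi$ has a strict minimum, equal to $2$, at $\xi=\zeta$. By Lemma 1, $b'/\sqrt\mu-\theta'$ alternates $2^{n+1}$ times when $\theta'$ is slightly larger than $2$. ∎

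Lemmas 2 and 3 and the two propositions give the following.

**Theorem 6.** *Consider either convex quadratic programs with $n$ inequalities or self-dual linear programs with $n$ variables. The supremum of the total curvature of the central path, over all such programs and all Euclidean structures on the space of variables, lies between $(2^{n-1}-1)\pi$ and $(n-1)2^{n-1}\pi$.*

A self-dual program has $2n$ inequalities. For linear programs, Proposition 4 therefore yields only the base $2^{1/2}$.

### 3.3. Two variables per inequality

**Proposition 7.** *Let $k,d\ge2$ and $\delta>0$. There is a polytope in $\mathbb R^d$ given by $kd$ inequalities, each involving at most two variables, with a central path of total curvature greater than $(k^{d-1}-1)\pi-\delta$. For $k=2$, it can be chosen to be a combinatorial cube.*

*Proof.* Fix distinct nonzero numbers $p_1,\dots,p_k$, not all of the same sign. The function $\Psi(x)=\sum_e p_e/(1+p_ex)$ is a decreasing bijection onto $\mathbb R$ from the interval where all $1+p_ex$ are positive.

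Start with the forms $1+p_ex_1$ and the objective $x_1$. Then $x_1(\mu)$ is strictly monotone, so $x_1-\theta_1$ alternates once for some $\theta_1$.

Suppose that the last $k$ forms are $1+p_ex_j$, and that $x_j-\theta_j$ alternates $N$ times. Choose a polynomial $R$ of degree $k$ that alternates at $k+1$ points close to $\theta_j$, and expand
$$\frac{R(x)}{\prod_e(1+p_ex)}=\eta_0+\sum_e\frac{\eta_e}{1+p_ex}.$$
By Lemma 1, this function of $x_j(\mu)$ alternates $kN$ times.

Replace the last $k$ forms by $\ell_e=1+p_ex_j+\varepsilon\eta_ex_{j+1}$, and add the forms $1+p_ex_{j+1}$. Stationarity in $x_{j+1}$ gives
$$\varepsilon\eta_0-\Psi(x_{j+1})=\varepsilon\Bigl(\eta_0+\sum_e\eta_e/\ell_e\Bigr).$$
At $\varepsilon=0$ the old variables follow the old path. By (C), the right side alternates $kN$ times for small $\varepsilon>0$. So does $x_{j+1}-\theta_{j+1}$, where $\Psi(\theta_{j+1})=\varepsilon\eta_0$.

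After $d-1$ steps, rescale $x_d$ and apply Lemma 2(i). For $k=2$ and $p_e=\pm1$, the polytope before rescaling is an arbitrarily small perturbation of $[-1,1]^d$. ∎

*Remark.* Fix $q>1$, and choose $k$ with $k^{q-1}\ge2e$. The angles of an inscribed polygonal curve vary continuously with the data. We may therefore perturb this example into a simple arrangement of $kd$ hyperplanes in which one bounded cell has $\kappa\ge k^{d-1}$. There are $\binom{kd-1}{d}\le(ek)^d$ bounded cells, so the average of $\kappa^q$ is at least $k^{-q}2^d$. For $q=1$, the average is $O(d)$ by [DMS05].

## 4. Linear programs with $6^r$ turns

The preceding construction multiplies the number of alternations by $k$ at the cost of $k$ inequalities. We now multiply it by six at the cost of four.

### 4.1. Perturbing a hyperbola

For $\vartheta\in\mathbb R^7$, consider the following linear forms in $\xi\in\mathbb R^3$:
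$$\begin{aligned}
L_0&=\xi_3+\vartheta_1\xi_1,\\
L_1&=\xi_1-\xi_3+\vartheta_2\xi_3+\vartheta_3(\xi_1-\xi_2),& L_2&=\xi_1+\xi_3,\\
L_3&=\xi_3-\xi_2+\vartheta_4(\xi_1-\xi_2),& L_4&=\xi_3+\xi_2 .
\end{aligned}$$
Give them weights $\omega_0\ge1$ and $\omega_1=\dots=\omega_4=1$. Where all five forms are positive, the differential of $\sum_e\omega_e\log L_e$ at $\xi$ is the linear form
$$\gamma_\xi=\sum_e\frac{\omega_e}{L_e(\xi)}\,L_e .$$
Put $a=(1,1,0)$, and define
$$G_\vartheta(\xi)=\gamma_\xi(a)=\frac{\omega_0\vartheta_1}{L_0}+\frac1{L_1}+\frac1{L_2}-\frac1{L_3}+\frac1{L_4},$$
$$H_\vartheta(\xi)=\frac{2+\vartheta_5}{L_0}+\frac{1+\vartheta_6}{L_1}+\frac{-1+\vartheta_7}{L_2}-\frac1{L_3}-\frac1{L_4}.$$
The central path will be confined to $G_\vartheta=0$, and $H_\vartheta$ will be the new probe.

Both functions are homogeneous of degree $-1$, so we study them at $\xi=(X,Y,1)$. For $\vartheta=0$,
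$$G_0=\frac{2(X+Y)(1-XY)}{(X^2-1)(1-Y^2)},\qquad H_0=\frac{2(1-X^2Y^2)}{(X^2-1)(1-Y^2)}.$$
Hence
$$H_0=h\,G_0,\qquad h=\frac{1+XY}{X+Y}.\tag{2}$$

Let $\mathcal B=[\frac32,\frac52]\times[\frac14,\frac34]$. For $\vartheta=0$, all five forms are positive on $\mathcal B$ and $\partial G_\vartheta/\partial Y<0$ there. Moreover, $G_\vartheta$ is positive on the bottom edge and negative on the top edge. These properties persist for small $\vartheta$. The zero set of $G_\vartheta$ in $\mathcal B$ is then the graph of a function $Y_\vartheta(X)$, analytic in $(X,\vartheta)$, with $Y_0(X)=1/X$. Set
$$f_\vartheta(X)=H_\vartheta\bigl(X,Y_\vartheta(X),1\bigr).$$

**Lemma 8.** *For any $\sigma_0<\dots<\sigma_6$ in $[\frac32,\frac52]$, there are arbitrarily small $\vartheta$ such that $f_\vartheta$ alternates at $\sigma_0,\dots,\sigma_6$.*

*Proof.* On the graph of $Y_\vartheta$, we have $H_\vartheta=H_\vartheta-hG_\vartheta$. By (2), the latter expression vanishes for all $(X,Y)$ when $\vartheta=0$. Consequently $f_0=0$, and the derivative of $f_\vartheta$ with respect to $\vartheta_i$ at $\vartheta=0$ is
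$$D_i=\frac{\partial H_\vartheta}{\partial\vartheta_i}-h\,\frac{\partial G_\vartheta}{\partial\vartheta_i},$$
evaluated at $\vartheta=0$ and $Y=1/X$. On this hyperbola,
$$h=\frac{2X}{X^2+1},\qquad 1-h=\frac{(X-1)^2}{X^2+1},\qquad L_1=X-1,\qquad L_3=\frac{X-1}{X}.$$
We obtain
$$\begin{aligned}
D_1&=-2X-\omega_0h,&
D_2&=-\frac{1-h}{L_1^2}=-\frac1{X^2+1},\\
D_3&=-\frac{(1-h)(X-Y)}{L_1^2}=\frac1X-h,&
D_4&=\frac{(1-h)(X-Y)}{L_3^2}=X-h,
\end{aligned}$$
together with $D_5=1$, $D_6=1/(X-1)$ and $D_7=1/(X+1)$.

Since $D_1+2D_4=-(\omega_0+2)h$, the span of the $D_i$ contains
$$1,\quad X,\quad \frac1X,\quad\frac1{X-1},\quad\frac1{X+1},\quad\frac1{X^2+1},\quad\frac X{X^2+1}.$$
By partial fractions, it contains $R(X)/\bigl(X(X^4-1)\bigr)$ for every polynomial $R$ of degree at most six.

Choose $R$ of degree six with a root in each interval $(\sigma_{j-1},\sigma_j)$, and write this quotient as $\sum_i\beta_iD_i$. Then
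$$f_{t\beta}(X)=t\,\frac{R(X)}{X(X^4-1)}+O(t^2),$$
which alternates at the $\sigma_j$ for all small $t>0$. ∎

### 4.2. Attaching the five forms to a system

We substitute the five forms for a single inequality of large weight. Their weights add up to the weight that they replace, so the old path is undisturbed until we switch on a coupling. The form $L_0$ keeps most of the weight and is itself replaced in the next round. This is why a round costs four inequalities rather than five.

**Proposition 9.** *Suppose that a system in $\mathbb R^d$ has a form $\ell_1$ of weight $W\ge5$, and a probe that alternates $N\ge1$ times in an interval $I$. Then some system in $\mathbb R^{d+2}$ has a probe that alternates $6N$ times in $I$. Its list of weights is obtained by replacing $W$ with $W-4,1,1,1,1$.*

*Proof.* Let the probe $F=\sum_i\eta_i/\ell_i$ alternate at $\mu_0<\dots<\mu_N$. Take $\omega_0=W-4$ and $\xi^\circ=(2,\frac12,1)$. Let $g$ be the form $\gamma_{\xi^\circ}$ for $\vartheta=0$. Then $g(\xi^\circ)=W$ and $g(a)=G_0(\xi^\circ)=0$. Choose $p$ such that $p,a$ is a basis of $\ker g$.

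Introduce two variables $u,v$, and put
$$\ell_i'=\ell_i(x)+\varepsilon\frac{\eta_i}{w_i}u,\qquad \xi=\ell_1'\,\xi^\circ+up+va .$$
The new system has the forms $\ell_i'$ with weights $w_i$ for $i\ne1$, and the five forms $L_e(\xi)$ with weights $\omega_e$. The objective is still $c(x)$. We choose $\varepsilon$ first and $\vartheta$ afterwards.

*Step 1: $\varepsilon=0$ and $\vartheta=0$.* The form $g$ is a positive combination of the $L_e$, and $g(\xi)=W\ell_1(x)$. Feasibility thus implies $\ell_1(x)\ge0$, so $x$ lies in the old polytope. Each $L_e(\xi)$ is then bounded. The $L_e$ span the dual of $\mathbb R^3$ and $\xi^\circ,p,a$ is a basis, so $u$ and $v$ are bounded too.

At the point $(x(\mu),0,0)$, all forms are positive and $\gamma_\xi=g/\ell_1$. The stationarity conditions in $u$ and $v$ hold because $g(p)=g(a)=0$. Those in $x$ are the old ones because $g(\xi^\circ)=W$. We therefore have a system, and its central path is $(x(\mu),0,0)$.

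By (C), for small $\varepsilon$ and $\vartheta$ and all $\mu\in[\mu_0,\mu_N]$, the new central path has $\xi_3>0$, and $(X,Y)=(\xi_1/\xi_3,\xi_2/\xi_3)$ lies in the interior of $\mathcal B$. Stationarity in $v$ says that $\gamma_\xi(a)=0$. Hence
$$Y(\mu)=Y_\vartheta(X(\mu)).\tag{3}$$

*Step 2: $\varepsilon>0$ and $\vartheta=0$.* Stationarity in $u$ reads
$$\gamma_\xi(p)=-\varepsilon\Bigl(\frac{\eta_1}{W}\,\gamma_\xi(\xi^\circ)+\sum_{i\ne1}\frac{\eta_i}{\ell_i'}\Bigr).$$
By Step 1, the bracket tends to $F(\mu)$ as $\varepsilon\to0$. Fix $\varepsilon>0$ so small that $\gamma_\xi(p)$ alternates at $\mu_0,\dots,\mu_N$.

By (3), $\gamma_\xi(p)=K(X)/\xi_3$, where $K(X)=\gamma_{(X,1/X,1)}(p)$. We claim that $K$ has no zero in $[\frac32,\frac52]$ other than $2$. If $K(X)=0$, then $\gamma_{(X,1/X,1)}$ vanishes on $p$ and $a$, and thus on $\ker g$. The positive multiple of $(X,1/X,1)$ in the plane $g=W$ is then a critical point of $\sum_e\omega_e\log L_e$ on that plane. This function is strictly concave and $\xi^\circ$ is also a critical point, so $X=2$.

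Thus $K$ has constant sign on each side of $2$. Since $K(X(\mu))$ alternates at $\mu_0,\dots,\mu_N$, so does $X(\mu)-2$.

*Step 3: choosing $\vartheta$.* Pick $\sigma_0<\dots<\sigma_6$ with $|\sigma_j-2|<\min_i|X(\mu_i)-2|$. By (C), these inequalities and the alternation of $X-2$ persist for small $\vartheta$. By Lemma 8, we can choose such a $\vartheta$ so that $f_\vartheta$ alternates at the $\sigma_j$.

The function $H_\vartheta(\xi(\mu))$ is a probe of the new system. By (3) and homogeneity, it equals $f_\vartheta(X(\mu))/\xi_3(\mu)$ on $[\mu_0,\mu_N]$. Lemma 1 shows that it alternates $6N$ times. ∎

### 4.3. Total curvature of the resulting programs

The curvature may be measured in the space of the variables, in the space of the slacks, or in the primal-dual space of slacks and multipliers. The last two are the conventions of [ABGJ14]. Our bound holds for all three.

**Theorem 10.** *Let $r\ge0$ and $\delta>0$, and let $I$ be a nonempty open interval of positive numbers. There is a linear program with rational data, over a full-dimensional polytope in $\mathbb R^{2r+2}$ given by $4r+4$ inequalities (not necessarily irredundant), such that the arc $\mu\in I$ of its central path has total curvature greater than*
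$$(6^r-1)\pi-\delta .$$
*The same bound holds in the space of slacks and in the primal-dual space.*

*Proof.* Start in dimension one, with the objective $x$, the form $x$ of weight $1$, and the form $1-x$ of weight $4r+1$. The central path is strictly monotone. For a suitable $\eta$, the probe $\eta/x-1/(1-x)$ therefore alternates once in $I$.

Apply Proposition 9 to the heaviest form, $r$ times in succession. The result is a system in $\mathbb R^{2r+1}$ with $4r+2$ forms $\ell_i$, all of weight one, and a probe $\sum_i\eta_i/\ell_i$ that alternates $6^r$ times in $I$.

Add a variable $u$ and the two forms $1\pm u$, and replace each $\ell_i$ by $\ell_i'=\ell_i+\varepsilon\eta_iu$. At $\varepsilon=0$, this is the product of the previous system with an interval. Stationarity in $u$ gives
$$\frac{2u}{1-u^2}=\varepsilon\sum_i\frac{\eta_i}{\ell_i'} .$$
By (C), $u(\mu)$ alternates $6^r$ times in $I$ for small $\varepsilon>0$. By (C) again, we may replace the coefficients of the $\ell_i'$ by nearby rational numbers.

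For a large integer $T$, use $\tilde u=Tu$ as the last variable, and write the last two inequalities as $T\pm\tilde u\ge0$. Along the path, their slacks are $T(1\pm u(\mu))$ and their multipliers tend to zero as $T\to\infty$. All other variables, slacks and multipliers are independent of $T$. Lemma 2(i), with $f=u$, applies in each of the three spaces. ∎

*Remark.* Let $\Lambda(m)$ be the supremum of the total curvature of central paths over polytopes given by at most $m\ge4$ inequalities. Theorem 10 and Lemma 3 give
$$\bigl(6^{\lfloor m/4\rfloor-1}-1\bigr)\pi\ \le\ \Lambda(m)\ \le\ (m-1)2^{m-1}\pi .$$
By Theorem 6, an argument that lowers the base $2$ on the right must use the linearity of the objective.
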